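# Disciplining Identification Beliefs in Linear Models under Arbitrary Support Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beliefs about measurement error, treatment endogeneity and instrument invalidity constrain one another. DiTraglia and García-Jimeno (2021) find the sharp form of these constraints in a linear model with one instrument and a treatment that may take any real value. We find the sharp identified set when the treatment is confined to an arbitrary closed subset of the line and there are any number of instruments. The support adds at most two scalar inequalities, and the description is exact even for unbounded supports. For a binary treatment, a case those authors leave open, membership is decided by one least absolute deviations problem. The existing binary region is never sharp, and it can overstate the largest possible mis-classification rate by an exponential factor. For a count treatment, the data bound the scale of the measurement, so that a valid instrument bounds the causal effect. We close with an extension to several treatments.

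> *"When you have eliminated the impossible, whatever remains, however improbable, must be the truth."*
> Arthur Conan Doyle, *The Sign of Four*

## 1 Introduction

A researcher who doubts her instrument and her measure of the treatment usually still knows which values the treatment can take. Enrollment is binary, a population share lies between zero and one, and the number of children is a non-negative integer. We ask what this knowledge is worth in the linear model

$$y=\beta T^*+\mathbf x'\boldsymbol\gamma+u, \tag{1}$$

$$T^*=\mathbf z'\boldsymbol\pi+\mathbf x'\boldsymbol\eta+v, \tag{2}$$

$$T=\tau+(1+\psi)T^*+w. \tag{3}$$

The treatment $T^*$ is unobserved and possibly endogenous, the instruments $\mathbf z$ are possibly invalid, and the controls $\mathbf x$ are exogenous. Equation (3) is the linear projection of the observed measure $T$ on $T^*$ and a constant.

DiTraglia and García-Jimeno (2021), henceforth DG, study this model with one instrument and non-differential measurement error. Their main theorem gives the sharp identified set when the support of $T^*$ is unrestricted. The reliability of $T$ must exceed a constant $L$, the parameters $\psi>-1$ and $\tau$ are free, and instrument invalidity is a known function of reliability and endogeneity. For a binary treatment DG derive further restrictions but do not claim that they are sharp. They leave other discrete supports and multiple instruments aside.

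Our main result, Theorem 1, keeps DG's other assumptions and gives the sharp set for every closed support and any number of instruments. Their theorem is a special case. The idea is that each candidate parameter value fixes both the best linear predictor of the treatment and the variance around that predictor. A certain amount of this variance is needed to move the predictor onto the support. We compute that amount and determine which larger variances are attainable.

Three consequences follow. First, suppose that the error is classical with mean zero and that $T$ obeys the support restriction. Then the bound $L$ remains sharp if and only if the least squares fitted values of $T$ obey it too. Second, the data always bound $\psi$ from above if and only if the support points are uniformly separated. Third, DG's region for binary mis-classification rates is too large for *every* distribution of the observables. With normal groups a Mahalanobis distance $\Delta$ apart, it admits error rates of order $\Delta^{-2}$, whereas the sharp set admits at most $e^{-\Delta^2/2}$.

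The bound $L$ belongs to a line of second-moment results that includes Klepper and Leamer (1984), Bekker et al. (1987) and, for a binary regressor, Bollinger (1996). Our restrictions use the whole distribution of the observables. So do those of DiTraglia and García-Jimeno (2019), who obtain a sharp set for a binary treatment by trimming, in the manner of Horowitz and Manski (1995). They require a valid discrete instrument and conditional mean restrictions, and we require neither. Meza (2026) treats a bounded latent regressor whose error satisfies a mean-square budget in place of our orthogonality conditions.

Our method is convex duality, which is standard for moment models with latent variables (Ekeland et al., 2010; Beresteanu et al., 2011; Schennach, 2014). For a bounded support, that literature already implies a sharp description by support function inequalities. Without boundedness, such inequalities in general describe only a closure of the identified set (Li, 2026). The obstacle, familiar from classical moment problems (Karlin and Studden, 1966), is that variance can escape to infinity. Our contribution is to reduce the inequalities to an explicit form, derive their consequences, and prove that no closure is needed for any scalar support. This last property is not automatic: it fails with two non-negative treatments.

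Section 2 derives the identified set, Section 3 specializes it to a binary treatment, and Section 4 allows several treatments. Section 5 concludes. Proofs appear in the Appendix.

## 2 The Identified Set

We first reduce the identification problem to the existence of one random variable with given moments and a given range. We then solve that existence problem.

### 2.1 Model and Assumptions

We observe the distribution of $(y,T,\mathbf z,\mathbf x)$, where $\mathbf z$ has $J\ge1$ elements. Let $(\varepsilon,\xi,\boldsymbol\zeta,\xi^*)$ be the residuals from projecting $(y,T,\mathbf z,T^*)$ on $\mathbf x$. The first three assumptions are those of DG, written for $J$ instruments.

**Assumption 1 (Model).** Equations (1)–(3) hold, where (i) $\mathbf x$ contains a constant and $\mathbb E[\mathbf xu]=\mathbf 0$; (ii) $\mathbb E[\mathbf xv]=\mathbf 0$ and $\mathbb E[\mathbf zv]=\mathbf 0$; (iii) $\boldsymbol\pi\ne\mathbf 0$; and (iv) $\operatorname{Cov}(T,T^*)>0$.

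**Assumption 2 (Non-differential Error).** The projection error $w$ is uncorrelated with $(u,\mathbf z,\mathbf x)$.

**Assumption 3 (Non-degeneracy).** All variables have finite second moments, and the covariance matrix of $(u,v,\boldsymbol\zeta)$ is positive definite.

**Assumption 4 (Support).** $\mathbb P(T^*\in S)=1$ for a known closed set $S\subseteq\mathbb R$ with at least two points.

Assumption 4 is vacuous when $S=\mathbb R$. It does not require $T$ to lie in $S$.

Let $\Sigma$ be the covariance matrix of $(\varepsilon,\xi,\boldsymbol\zeta)$. Numbering these three blocks in order, write $s_{ij}$ for covariances and $r_{ij}$ for correlations, so that $\mathbf s_{13},\mathbf s_{23},\mathbf r_{13},\mathbf r_{23}$ are $J$-vectors. We maintain throughout that $\mathbb E[\mathbf{xx}']$ and $\Sigma$ are positive definite and that $\mathbf s_{23}\ne\mathbf 0$.

Following DG, we measure invalidity, endogeneity and reliability by

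$$\boldsymbol\rho_{u\zeta}\equiv\operatorname{Cor}(u,\boldsymbol\zeta),\qquad \rho_{u\xi^*}\equiv\operatorname{Cor}(u,\xi^*),\qquad \tilde\kappa\equiv1-\sigma_w^2/s_{22},$$

where $\sigma_w^2=\operatorname{Var}(w)$. The sharp identified set $\Theta$ consists of all values of $\boldsymbol\theta=(\boldsymbol\rho_{u\zeta},\rho_{u\xi^*},\tilde\kappa,\psi,\tau,\beta)$ generated by some model that satisfies Assumptions 1–4 and reproduces the distribution of the observables.

### 2.2 A Convenient Parameterization

Let $\mathbf V=(y,\mathbf z',\mathbf x')'$ and $\mathbf W=(T,\mathbf V')'$. Let $\mathcal L$ be the space of linear indices $\ell=tT+\mathbf c'\mathbf V$. Write $\widehat T$ for the projection of $T$ on $\mathbf V$, and define

$$\chi\equiv T-\widehat T,\qquad L\equiv1-\mathbb E[\chi^2]/s_{22},\qquad A\equiv\tau+(1+\psi)S. \tag{4}$$

Thus $L$ is the R-squared from regressing $\xi$ on $(\varepsilon,\boldsymbol\zeta)$, and it equals DG's bound when $J=1$. We have $0<L<1$ and $L\ge r_{12}^2$, and $\widehat T$ is not constant.

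It is convenient to work with the rescaled treatment $D=\tau+(1+\psi)T^*$, which takes values in $A$.

**Lemma 1.** *A vector $\boldsymbol\theta$ lies in $\Theta$ if and only if the following two conditions hold.*

*(a) We have $\psi>-1$, $|\rho_{u\xi^*}|<1$, $\tilde\kappa\in(L,1]$, and*

$$\boldsymbol\rho_{u\zeta}=\frac{\rho_{u\xi^*}}{\sqrt{\tilde\kappa}}\,\mathbf r_{23}-(r_{12}\mathbf r_{23}-\tilde\kappa\,\mathbf r_{13})\left[\frac{1-\rho_{u\xi^*}^2}{\tilde\kappa(\tilde\kappa-r_{12}^2)}\right]^{1/2}, \tag{5}$$

$$\beta=\frac{1+\psi}{\tilde\kappa}\sqrt{\frac{s_{11}}{s_{22}}}\left(r_{12}-\rho_{u\xi^*}\left[\frac{\tilde\kappa-r_{12}^2}{1-\rho_{u\xi^*}^2}\right]^{1/2}\right). \tag{6}$$

*(b) Some square-integrable $A$-valued variable $D$, distributed jointly with $\mathbf W$, satisfies*

$$\mathbb E[\mathbf V(T-D)]=\mathbf 0,\qquad \mathbb E[D(T-D)]=0,\qquad \mathbb E[T(T-D)]=s_{22}(1-\tilde\kappa). \tag{7}$$

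Condition (a) is DG's algebra in vector form. The support enters only through (b), which has a simple geometric meaning.

**Lemma 2.** *Equations (7) hold if and only if the projection of $D$ on $\mathcal L$ is $m(\tilde\kappa)$ and $\mathbb E[(D-m(\tilde\kappa))^2]=N(\tilde\kappa)$, where*

$$m(\tilde\kappa)\equiv T-\frac{1-\tilde\kappa}{1-L}\,\chi,\qquad N(\tilde\kappa)\equiv\frac{s_{22}(1-\tilde\kappa)(\tilde\kappa-L)}{1-L}. \tag{8}$$

DG prove sharpness by adding arbitrary uncorrelated noise of variance $N(\tilde\kappa)$ to $m(\tilde\kappa)$. Here the sum must also land in $A$.

### 2.3 Joint Restrictions

For $m\in\mathcal L$ and a nonempty closed set $A$, define the *rounding cost*

$$R(m,A)\equiv\sup_{\ell\in\mathcal L}\ \mathbb E\big[\operatorname{dist}(\ell,A)^2-(\ell-m)^2\big]\in[0,\infty]. \tag{9}$$

The integrand equals $\inf_{a\in A}\{a^2-m^2-2\ell(a-m)\}$. Whatever the shape of $A$, therefore, (9) is an unconstrained concave maximization in $\dim(\mathbf W)$ variables.

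**Proposition 1.** *Let $A\subseteq\mathbb R$ be nonempty and closed, let $m\in\mathcal L$ be non-constant, and let $N\in\mathbb R$. There is an $A$-valued $D$ with projection $m$ on $\mathcal L$ and $\mathbb E[(D-m)^2]=N$ if and only if $R(m,A)\le N$ and, when $A$ is bounded,*

$$\operatorname{Var}(m)+N\le(\max A-\mathbb E m)(\mathbb E m-\min A).$$

The last display is the inequality of Bhatia and Davis (2000) applied to $D$. The proposition shows that no other upper bound on $N$ is needed. Combining it with the two lemmas gives our main result.

**Theorem 1.** *Under Assumptions 1–4, for any closed $S$ and any $J\ge1$, the sharp identified set $\Theta$ consists of the vectors that satisfy $\psi>-1$, $|\rho_{u\xi^*}|<1$, $\tilde\kappa\in(L,1]$, equations (5)–(6),*

$$R\big(m(\tilde\kappa),\,A\big)\le\frac{s_{22}(1-\tilde\kappa)(\tilde\kappa-L)}{1-L}, \tag{10}$$

*and, when $S$ is bounded,*

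$$\operatorname{Var}(T)-s_{22}(1-\tilde\kappa)\le(\max A-\mathbb ET)(\mathbb ET-\min A), \tag{11}$$

*where $A=\tau+(1+\psi)S$.*

If $S=\mathbb R$, the rounding cost is zero, and setting $J=1$ returns DG's theorem. Otherwise (10) ties $\tilde\kappa$ to $(\psi,\tau)$. Endogeneity remains unrestricted, so beliefs are still needed to learn about $\beta$. The next three results describe what changes for reliability, invalidity and scale.

**Corollary 1.** *(i) Inequality (10) holds if and only if, for every $\ell=tT+\mathbf c'\mathbf V$,*

$$\mathbb E[\operatorname{dist}(\ell,A)^2]\le\mathbb E[(T-\ell)^2]+(2t-1)s_{22}(1-\tilde\kappa). \tag{12}$$

*Hence, for fixed $(\psi,\tau)$, the feasible values of $\tilde\kappa$ form a possibly empty interval, and each satisfies*

$$\tilde\kappa\ge L+\mathbb E[\operatorname{dist}(\widehat T,A)^2]/s_{22}. \tag{13}$$

*(ii) Suppose that $T\in S$ almost surely, and impose $\psi=\tau=0$. The sharp set for $\tilde\kappa$ is $[L_S,1]\cap(L,1]$, where*

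$$L_S\equiv1-\inf_{t<1/2,\ \mathbf c}\ \frac{\mathbb E[(T-\ell)^2-\operatorname{dist}(\ell,S)^2]}{(1-2t)\,s_{22}}.$$

*We have $L_S\ge L$, with equality if and only if $\widehat T\in S$ almost surely.*

If the treatment is a share, for instance, the bound improves as soon as $\widehat T$ leaves $[0,1]$ with positive probability.

DG's sharp bound on instrument invalidity is one-sided: it always permits correlations arbitrarily near one of $\pm1$. Any improvement on $L$ makes it two-sided.

**Corollary 2.** *Let $J=1$. Consider any nonempty set obtained from $\Theta$ by imposing restrictions, possibly none, on $(\tilde\kappa,\psi,\tau)$. If the infimum $\underline\kappa$ of $\tilde\kappa$ on this set exceeds $L$, then on the same set*

$$\sup\rho_{u\zeta}^2=1-(1-r_{13}^2)\,\frac{\underline\kappa-L}{\underline\kappa-r_{12}^2}<1.$$

*We have $\underline\kappa>L$ whenever $S$ is finite and the support of $\widehat T$ has more points than $S$.*

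By (6), $\beta$ is proportional to $1+\psi$. When $S=\mathbb R$ and $\psi$ is unknown, even a valid instrument thus reveals only the sign of $\beta$. Call $S$ *uniformly discrete* if the distances between its distinct points are bounded away from zero.

**Corollary 3.** *(i) $\psi$ is bounded above on $\Theta$ for every distribution of the observables if and only if $S$ is uniformly discrete.*

*(ii) $\psi$ is bounded away from $-1$ on $\Theta$ for every distribution of the observables if and only if $S$ is bounded.*

*(iii) If $S$ is uniformly discrete, the identified set for $\beta$ is bounded under either of two beliefs: that $|\rho_{u\xi^*}|\le\bar\rho$ for a given $\bar\rho<1$, or that $\rho_{u\zeta,j}=0$ for an instrument with $s_{23,j}\ne0$.*

Part (iii) covers counts with no upper limit, and it needs no assumption that the error is classical.

## 3 The Case of a Binary $T^*$

Let $S=\{0,1\}$ and suppose that $T$ is also binary. Define $p=\mathbb P(T=1)$, $\alpha_0=\mathbb P(T=1\mid T^*=0)$ and $\alpha_1=\mathbb P(T=0\mid T^*=1)$. As DG show,

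$$\tau=\alpha_0,\qquad\psi=-(\alpha_0+\alpha_1),\qquad\sigma_w^2=\sigma^2(\boldsymbol\alpha)\equiv p(1-p)-(p-\alpha_0)(1-p-\alpha_1). \tag{14}$$

Their restrictions amount to placing $\boldsymbol\alpha=(\alpha_0,\alpha_1)$ in

$$\mathcal O\equiv\{\boldsymbol\alpha\in[0,p)\times[0,1-p):\ \sigma^2(\boldsymbol\alpha)<s_{22}(1-L)\}.$$

**Theorem 2.** *Under Assumptions 1–4 with $T$ and $T^*$ binary, the sharp identified set $\mathcal A$ for $\boldsymbol\alpha$ consists of those $\boldsymbol\alpha\in\mathcal O$ for which, for every $f=\mathbf c'\mathbf V$,*

$$\Big|\mathbb E\big[(T-f)(2T-1-\alpha_0+\alpha_1)\big]-2\sigma^2(\boldsymbol\alpha)\Big|\le(1-\alpha_0-\alpha_1)\,\mathbb E|T-f|. \tag{15}$$

*The set $\Theta$ is traced out by (5), (6) and (14) as $(\boldsymbol\alpha,\rho_{u\xi^*})$ ranges over $\mathcal A\times(-1,1)$.*

The proof shows that (15) can be checked by minimizing $\mathbb E|\ell|$ over $\mathcal L$ subject to one linear constraint. If $\mathbb E|T-f|$ is replaced by the larger quantity $\mathbb E[(T-f)^2]^{1/2}$, the condition collapses to $L\le\tilde\kappa\le1$. DG's region is therefore the least squares relaxation of a least absolute deviations condition.

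**Proposition 2.** *Under the conditions of Theorem 2:*

*(i) If $\boldsymbol\alpha\in\mathcal A$ and $\lambda\in[0,1]$, then $\lambda\boldsymbol\alpha\in\mathcal A$.*

*(ii) For every distribution of the observables, $\mathcal O\setminus\mathcal A$ has positive area.*

*(iii) $\mathcal O$ is the union of the sets $\mathcal A$ over all distributions of $\mathbf W$ that have a binary $T$ and the given first and second moments.*

So DG's region exhausts the information in second moments, but never that in the data. With one valid instrument, part (i) implies that the sharp set for $\beta$ is an interval with endpoints $s_{13}/s_{23}$ and $(1-\bar\alpha)s_{13}/s_{23}$, where $\bar\alpha=\sup_{\mathcal A}(\alpha_0+\alpha_1)$.

To gauge the size of the gap, take any index $f=\mathbf c'\mathbf V$ normalized so that $\mathbb E[f\mid T]=T$. One exists because $\widehat T$ is not constant. Let $U=(1-2T)(f-T)$. This is the displacement of $f$ from its own group's mean toward the other group's mean.

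**Proposition 3.** *Under the conditions of Theorem 2,*

$$\mathbb P(T\ne T^*)\le\inf_{\lambda>0}\mathbb E\big[e^{\lambda(U-1)}\big].$$

*In particular, if $U<1$ almost surely then $\mathcal A=\{\mathbf 0\}$.*

The data can thus exclude mis-classification altogether, even when the two groups overlap. The region $\mathcal O$ never does so.

With normal groups, the sharp set has a closed form. Let $\mathbf V_0$ collect the non-constant elements of $\mathbf V$. Let $I(q)$ be the standard normal density at its $q$-quantile, with $I(0)=0$.

**Proposition 4.** *Suppose in addition that $\mathbf V_0\mid T=t\sim\mathcal N(\boldsymbol\mu_t,\Gamma)$. Put $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_0$, $\Delta=(\boldsymbol\delta'\Gamma^{-1}\boldsymbol\delta)^{1/2}$ and $p^*=(p-\alpha_0)/(1-\alpha_0-\alpha_1)$. Then $\mathcal A$ consists of those $\boldsymbol\alpha\in\mathcal O$ for which*

$$\frac{\Delta\,\sigma^2(\boldsymbol\alpha)}{1-\alpha_0-\alpha_1}\le p\,I\!\left(\frac{\alpha_0(1-p^*)}{p}\right)+(1-p)\,I\!\left(\frac{\alpha_1p^*}{1-p}\right). \tag{16}$$

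*The error rate $\alpha_0(1-p^*)+\alpha_1p^*$ is at most $e^{-\Delta^2/2}$ on $\mathcal A$. Its supremum on $\mathcal O$ is at least $p(1-p)/[1+p(1-p)\Delta^2]$.*

The table reports the resulting upper bounds on a common error rate $\alpha_0=\alpha_1$ when $p=1/2$.

| $\Delta$ | DG bound | Sharp bound |
|---|---|---|
| 1 | 0.276 | 0.212 |
| 2 | 0.146 | 0.046 |
| 3 | 0.084 | 0.003 |

In the middle row, $\mathbf V$ explains half the variance of $T$. With a valid instrument, DG's bound then places $\beta$ between 71 and 100 percent of the IV estimand. The sharp bound places it between 91 and 100 percent.

## 4 The Case of Several Treatments

Now let $T$ and $T^*$ take values in $\mathbb R^d$, with coefficients of conformable dimension in (1)–(2). Write the projection (3) as $T=\tau+BT^*+w$, and replace Assumption 1(iv) by the requirement that $B$ be nonsingular. Let $\Sigma_w=\operatorname{Var}(w)$.

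The covariance matrix of $(\varepsilon,B\xi^*,\boldsymbol\zeta)$ equals $\Sigma$ with $\Sigma_w$ subtracted from its middle block, and $u=\varepsilon-\beta'\xi^*$. All endogeneity and invalidity correlations are therefore determined by $(\beta,B,\Sigma_w)$.

**Theorem 3.** *Let $S=C\times S_1\times\mathbb R^r\subseteq\mathbb R^d$ be nonempty, where $C$ is compact, $S_1\subseteq\mathbb R$ is closed, and any factor may be absent. Then $(\beta,\tau,B,\Sigma_w)$ lies in the sharp identified set if and only if $B$ is nonsingular, $0\preceq\Sigma_w\prec\mathbb E[\chi\chi']$, and*

$$\mathbb E[T'QT+\ell'T]-\operatorname{tr}\{(Q+H)\Sigma_w\}\le\mathbb E\Big[\sup_{a\in\tau+BS}(a'Qa+\ell'a)\Big] \tag{17}$$

*for every symmetric matrix $Q$ and every $d$-vector of indices $\ell=HT+K\mathbf V$.*

The compact factor accommodates any number of binary, categorical or bounded treatments. When it is the only factor, (17) is the usual support function condition. The restriction on the unbounded factors cannot simply be dropped.

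**Proposition 5.** *For $S=[0,\infty)^2$, there is a distribution of the observables under which the conditions of Theorem 3 hold at a point outside the sharp identified set.*

## 5 Conclusion and Extensions

Knowledge of a treatment's possible values limits the beliefs that one can coherently hold about its measurement. For a scalar treatment we have found these limits exactly, for every closed support and any number of instruments.

Two questions remain. Our results concern the population, and because $\Theta$ depends on more than $\Sigma$, Bayesian inference in the style of DG would need a posterior for the full distribution of the observables. We have not studied that problem. Nor have we characterized the sharp set for vector supports outside the class in Theorem 3.

## Appendix: Proofs

We enlarge the probability space with independent random variables as needed. To *mix* two constructions is to take a convex combination of their joint laws with $\mathbf W$. Mixing preserves the law of $\mathbf W$ and the support restriction, and it averages expectations. For a candidate value $\tilde\kappa$ we write $\sigma_w^2=s_{22}(1-\tilde\kappa)$.

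**Proof of Lemma 1.** Under Assumptions 1–4, $\psi>-1$ because $\operatorname{Cov}(T,T^*)=(1+\psi)\operatorname{Var}(T^*)$. The error $w$ is orthogonal to $(T^*,u,\mathbf z,\mathbf x)$, and hence to $y$ by (1). Thus $D=T-w$ satisfies (b).

Conversely, take $\psi>-1$, a variable $D$ as in (b), and any $\beta$. Set $T^*=(D-\tau)/(1+\psi)$ and $w=T-D$. Define $(\boldsymbol\gamma,u)$ by projecting $y-\beta T^*$ on $\mathbf x$, and $(\boldsymbol\pi,\boldsymbol\eta,v)$ by projecting $T^*$ on $(\mathbf z,\mathbf x)$. Every admissible model arises in this way. By (7), equation (3) is a projection with $\mathbb E[w^2]=\sigma_w^2$, and Assumptions 1(i)–(ii), 2 and 4 hold.

Since $w$ is orthogonal to $\mathbf x$, we have $\tilde\xi\equiv(1+\psi)\xi^*=\xi-w$. Also $w$ is orthogonal to $(\varepsilon,\boldsymbol\zeta)$, and $\mathbb E[\xi w]=\sigma_w^2$. Hence the covariance matrix of $(\varepsilon,\tilde\xi,\boldsymbol\zeta)$ is $\Sigma$ with $s_{22}$ replaced by $\tilde\kappa s_{22}$. The Schur complement of its $(\varepsilon,\boldsymbol\zeta)$ block is $s_{22}(\tilde\kappa-L)$.

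The vector $(u,v,\boldsymbol\zeta)=(\varepsilon-\beta\xi^*,\ \xi^*-\boldsymbol\zeta'\boldsymbol\pi,\ \boldsymbol\zeta)$ is an invertible linear transformation of $(\varepsilon,\tilde\xi,\boldsymbol\zeta)$. So Assumption 3 holds if and only if $\tilde\kappa>L$. In that case $\operatorname{Var}(T^*)>0$, which gives Assumption 1(iv). Assumption 1(iii) holds because $(1+\psi)\boldsymbol\pi=\operatorname{Var}(\boldsymbol\zeta)^{-1}\mathbf s_{23}$.

It remains to compute the correlations. Let $b=s_{12}/(\tilde\kappa s_{22})$ and $e=\varepsilon-b\tilde\xi$. Then $e$ is orthogonal to $\tilde\xi$, its variance is $\sigma_e^2=s_{11}(1-r_{12}^2/\tilde\kappa)>0$, and $u=e+[b-\beta/(1+\psi)]\tilde\xi$. Therefore

$$\frac{\rho_{u\xi^*}}{(1-\rho_{u\xi^*}^2)^{1/2}}=\Big(b-\frac{\beta}{1+\psi}\Big)\frac{\sqrt{\tilde\kappa s_{22}}}{\sigma_e}.$$

This is a bijection between $\beta\in\mathbb R$ and $\rho_{u\xi^*}\in(-1,1)$, and solving it gives (6). Finally,

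$$\frac{u}{\sigma_u}=\rho_{u\xi^*}\frac{\tilde\xi}{\sqrt{\tilde\kappa s_{22}}}+(1-\rho_{u\xi^*}^2)^{1/2}\frac{e}{\sigma_e}. \tag{A.1}$$

Taking the correlation with each element of $\boldsymbol\zeta$ gives (5). ∎

**Proof of Lemma 2.** Put $w=T-D$. The space $\mathcal L$ is the orthogonal sum of the spans of $\mathbf V$ and $\chi$. The first and third equations of (7) therefore say that $w$ has projection $(\sigma_w^2/\mathbb E[\chi^2])\chi$. Equivalently, $D$ has projection $m(\tilde\kappa)$.

Given this, the second equation says that $\mathbb E[w^2]=\sigma_w^2$. By the Pythagorean theorem, this holds if and only if

$$\mathbb E[(D-m(\tilde\kappa))^2]=\sigma_w^2-\sigma_w^4/\mathbb E[\chi^2]=N(\tilde\kappa).\qquad∎$$

The next lemma shows that passing to a limit can lose variance but preserves cross-moments with $\mathbf W$. The one after it restores the lost variance.

**Lemma A.1.** *Let $A\subseteq\mathbb R^d$ be closed. Let $X_n$ be $A$-valued, each distributed jointly with $\mathbf W$, with $\sup_n\mathbb E\|X_n\|^2<\infty$. Along a subsequence, $(\mathbf W,X_n)$ converges in law to some $(\mathbf W,X)$ such that $X\in A$ almost surely, $\mathbb E[X_n\mathbf W']\to\mathbb E[X\mathbf W']$, and $\mathbb E[(c'X)^2]\le\liminf\mathbb E[(c'X_n)^2]$ for every $c$.*

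*Proof.* The joint laws are tight, so a subsequence converges by Prokhorov's theorem. The portmanteau theorem gives $X\in A$ and the last claim. For any event $E$,

$$\mathbb E\big[\|X_n\|\|\mathbf W\|\mathbb 1_E\big]\le\big(\mathbb E\|X_n\|^2\big)^{1/2}\big(\mathbb E[\|\mathbf W\|^2\mathbb 1_E]\big)^{1/2}.$$

The law of $\mathbf W$ is fixed, so the right side is bounded and tends to zero with $\mathbb P(E)$, uniformly in $n$. The products $X_n\mathbf W'$ are thus uniformly integrable, and their means converge. ∎

**Lemma A.2.** *Let $A\subseteq\mathbb R$ be closed and unbounded. Let $X$ be a non-constant $A$-valued variable, distributed jointly with a vector $Z$. For every $c\ge0$ there is a variable $\nu$ with $X+\nu\in A$, $\mathbb E[\nu\mid X,Z]=0$ and $\mathbb E[\nu^2]=c$.*

*Proof.* After a reflection if necessary, $A$ is unbounded above. Since $X$ is not constant, there are $a\in A$ and $M<\infty$ such that $E=\{a<X\le M\}$ has positive probability. Take $b\in A$ with $b>M$. On $E$, move $X$ to $b$ with conditional probability $(X-a)/(b-a)$ and to $a$ otherwise. Off $E$, leave it unchanged.

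The displacement has conditional mean zero. Its second moment is $\mathbb E[(b-X)(X-a)\mathbb 1_E]$, which is finite and diverges as $b\to\infty$. Choose $b$ so that this quantity exceeds $c$, and carry out the move only on an independent event of suitable probability. ∎

**Proof of Proposition 1.** The first step finds the smallest attainable $N$. For any $\mu\in\mathcal L$, let $F(\mu)$ be the infimum of $\mathbb E[D^2]$ over square-integrable $A$-valued $D$ with projection $\mu$, where $\inf\varnothing=\infty$. The function $F$ is non-negative, finite at constants in $A$, and convex by mixing.

Suppose that $\mu_n\to\mu$ and $F(\mu_n)\to c<\infty$. Choose $D_n$ with projection $\mu_n$ and $\mathbb E[D_n^2]\le F(\mu_n)+1/n$. Lemma A.1 yields an $A$-valued $D$ with $\mathbb E[D\mathbf W]=\mathbb E[\mu\mathbf W]$ and $\mathbb E[D^2]\le c$. So $F$ is lower semicontinuous. Taking $\mu_n=\mu$ shows that the infimum is attained whenever it is finite.

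For $\ell\in\mathcal L$,

$$\sup_{\mu\in\mathcal L}\{2\mathbb E[\ell\mu]-F(\mu)\}=\sup_D\mathbb E[2\ell D-D^2]=\mathbb E[\ell^2-\operatorname{dist}(\ell,A)^2].$$

The second equality holds because $2\ell D-D^2=\ell^2-(\ell-D)^2$, and we may take $D$ to be the smallest nearest point of $A$ to $\ell$. This choice is monotone in $\ell$, hence measurable, and it is square-integrable.

A proper, lower semicontinuous convex function on a Euclidean space equals its biconjugate (Rockafellar, 1970, Theorem 12.2). Thus

$$F(m)=\sup_{\ell\in\mathcal L}\mathbb E[2\ell m-\ell^2+\operatorname{dist}(\ell,A)^2]=\mathbb E[m^2]+R(m,A).$$

Any $D$ with projection $m$ has $\mathbb E[(D-m)^2]=\mathbb E[D^2]-\mathbb E[m^2]$. Hence no such $D$ exists if $R(m,A)=\infty$. Otherwise the smallest attainable $N$ is $R(m,A)$.

The second step finds the remaining attainable values. Let $D_0$ attain the minimum. It is non-constant because $m$ is. If $A$ is unbounded, Lemma A.2 with $Z=\mathbf W$ raises $\mathbb E[D_0^2]$ by any desired amount and leaves the projection unchanged.

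If $A$ is bounded, $\mathbb E[(\max A-D)(D-\min A)]\ge0$ gives the stated upper bound on $\operatorname{Var}(D)=\operatorname{Var}(m)+N$. Equality is attained by a variable with values in $\{\min A,\max A\}$ whose conditional mean given $(\mathbf W,D_0)$ is $D_0$. Mixing it with $D_0$ attains every intermediate value. ∎

**Proof of Theorem 1.** The index $m(\tilde\kappa)$ is non-constant, since its projection on $\mathbf V$ is $\widehat T$. For $\ell=tT+\mathbf c'\mathbf V$ we have $\mathbb E[(\ell-T)\chi]=(t-1)\mathbb E[\chi^2]$. Expanding the square gives

$$\mathbb E[(\ell-m(\tilde\kappa))^2]+N(\tilde\kappa)=\mathbb E[(T-\ell)^2]+(2t-1)\sigma_w^2. \tag{A.2}$$

Since $\mathbb E[m(\tilde\kappa)]=\mathbb ET$, the choice $\ell=\mathbb ET$ yields $\operatorname{Var}(m(\tilde\kappa))+N(\tilde\kappa)=\operatorname{Var}(T)-\sigma_w^2$. By Lemma 2 and Proposition 1, condition (b) of Lemma 1 is therefore equivalent to (10) together with, for bounded $S$, (11). ∎

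**Proof of Corollary 1.** Identity (A.2) turns (10) into (12). For fixed $(\psi,\tau)$, inequalities (11) and (12) are affine in $\tilde\kappa$, so they define an interval. Setting $\ell=\widehat T$ gives (13).

For (ii), we have $A=S$ and $T\in S$. Then (11) follows from the Bhatia–Davis inequality for $T$. Moreover $\operatorname{dist}(\ell,S)\le|T-\ell|$, so (12) holds whenever $t\ge1/2$. The inequalities with $t<1/2$ say that $\tilde\kappa\ge L_S$.

Taking $\ell=\widehat T$ shows that $L_S\ge L+\mathbb E[\operatorname{dist}(\widehat T,S)^2]/s_{22}$. Thus $L_S>L$ unless $\widehat T\in S$ almost surely. If $\widehat T\in S$ almost surely, then $D=\widehat T$ and $D=T$ satisfy (7) at $\tilde\kappa=L$ and $\tilde\kappa=1$ respectively. Mixing them attains all of $(L,1]$, so $L_S=L$. ∎

**Proof of Corollary 2.** By (A.1), for fixed $\tilde\kappa$ the supremum of $\rho_{u\zeta}^2$ is the R-squared from regressing $\zeta$ on $(\varepsilon,\tilde\xi)$. One minus this R-squared equals

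$$\frac{\det\operatorname{Var}(\varepsilon,\tilde\xi,\zeta)}{s_{33}\det\operatorname{Var}(\varepsilon,\tilde\xi)}=\frac{(1-r_{13}^2)(\tilde\kappa-L)}{\tilde\kappa-r_{12}^2}.$$

This is continuous and non-decreasing in $\tilde\kappa$, because $L\ge r_{12}^2$. The first claim follows.

Now suppose that $S$ has $k$ points and that $t_0,\dots,t_k$ lie in the support of $\widehat T$, at least $4\epsilon>0$ apart. For any $(\psi,\tau)$, some $t_i$ is at distance at least $2\epsilon$ from $A$. Hence

$$\mathbb E[\operatorname{dist}(\widehat T,A)^2]\ge\epsilon^2\min_i\mathbb P(|\widehat T-t_i|<\epsilon)>0.$$

This bound does not depend on $(\psi,\tau)$, so (13) gives $\underline\kappa>L$. ∎

**Proof of Corollary 3.** Suppose that distinct points of $S$ are at least $g>0$ apart, and pick $j$ with $s_{23,j}\ne0$. Given $D$ as in Lemma 1, let $(\dot D,\dot\zeta)$ be the difference between two independent copies of $(D,\zeta_j)$. Then $\mathbb E[\dot D^2]=2\operatorname{Var}(D)\le2\operatorname{Var}(T)$, and $|\dot D|\ge(1+\psi)g$ whenever $\dot D\ne0$. The Markov and Cauchy–Schwarz inequalities give

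$$\mathbb P(\dot D\ne0)\le\frac{2\operatorname{Var}(T)}{(1+\psi)^2g^2},\qquad 4s_{23,j}^2=\big(\mathbb E[\dot\zeta\dot D]\big)^2\le2\operatorname{Var}(T)\,\mathbb E\big[\dot\zeta^2\,\mathbb 1\{\dot D\ne0\}\big].$$

The law of $\dot\zeta$ is fixed and square-integrable. If $\psi\to\infty$ along a sequence in $\Theta$, the last expectation would tend to zero, a contradiction.

If $S$ is bounded, then $s_{22}L<\operatorname{Var}(D)\le(1+\psi)^2(\max S-\min S)^2/4$. This bounds $\psi$ away from $-1$.

For both converses, take observables with a binary $T$. For any $a<b$ in $S$, the choice $D=T$ satisfies Lemma 1(b) with $\tilde\kappa=1$, $1+\psi=1/(b-a)$ and $\tau=-a/(b-a)$. The gap $b-a$ can be made arbitrarily small if $S$ is not uniformly discrete, and arbitrarily large if $S$ is unbounded.

Under the first belief, part (iii) follows from (i), (6) and $\tilde\kappa>L>0$. Under the second, it follows from (i) and $\beta=(1+\psi)s_{13,j}/s_{23,j}$. ∎

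**Proof of Theorem 2.** In any admissible model, $D=\mathbb E[T\mid T^*]$ has mean $p$ and takes each of the values $\alpha_0<1-\alpha_1$ with positive probability. Its variance is thus $(p-\alpha_0)(1-p-\alpha_1)$. This gives (14) and, with $\tilde\kappa>L$, shows that $\boldsymbol\alpha\in\mathcal O$.

Now fix $\boldsymbol\alpha\in\mathcal O$, define $(\tau,\psi,\tilde\kappa)$ by (14), and abbreviate $m=m(\tilde\kappa)$ and $N=N(\tilde\kappa)$. Condition (11) holds with equality. We have $A=\{a-h,a+h\}$, where $a=(1+\alpha_0-\alpha_1)/2$ and $h=(1-\alpha_0-\alpha_1)/2$. Moreover

$$\mathbb E[(m-a)^2]+N=p(1-p)-\sigma^2(\boldsymbol\alpha)+(p-a)^2=h^2.$$

Put $k=\ell-a$. Since $\operatorname{dist}(\ell,A)=\big||k|-h\big|$,

$$\mathbb E[\operatorname{dist}(\ell,A)^2-(\ell-m)^2]=N+2\big\{\mathbb E[k(m-a)]-h\,\mathbb E|k|\big\}.$$

Hence (10) is equivalent to

$$\mathbb E[k(m-a)]\le h\,\mathbb E|k|\quad\text{for all }k\in\mathcal L. \tag{A.3}$$

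Both sides are continuous and positively homogeneous in $k$, so it suffices to check $k=\pm(T-f)$. Because $\mathbb E[(T-f)(m-a)]=\mathbb E[(T-f)(T-a)]-\sigma^2(\boldsymbol\alpha)$, this gives (15). The result follows from Theorem 1, since $(\tau,\psi)$ determines $\boldsymbol\alpha$.

For the remarks after the theorem, note that (A.3) says $\min\{\mathbb E|k|:\mathbb E[k(m-a)]=1\}\ge1/h$. With $\mathbb E[k^2]^{1/2}$ in place of $\mathbb E|k|$, it says $\mathbb E[(m-a)^2]\le h^2$, that is, $N\ge0$. ∎

**Proof of Proposition 2.** For (i), take $\boldsymbol\alpha\ne\mathbf 0$ with its variable $D$, and let $g=\mathbb E[T-D\mid\mathbf W]$. Then $g\in[\alpha_1,1-\alpha_0]$ when $T=1$, and $-g\in[\alpha_0,1-\alpha_1]$ when $T=0$.

Let $c=\sigma^2(\lambda\boldsymbol\alpha)/\sigma^2(\boldsymbol\alpha)$. By (14), $\sigma^2$ is increasing on $\mathcal O$, so $c\le1$ and $\lambda\boldsymbol\alpha\in\mathcal O$. Also $c\ge\lambda$, because $\sigma^2(\lambda\boldsymbol\alpha)-\lambda\sigma^2(\boldsymbol\alpha)=\lambda(1-\lambda)\alpha_0\alpha_1$. It follows that $T-cg\in[\lambda\alpha_0,1-\lambda\alpha_1]$.

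Draw $D_\lambda\in\{\lambda\alpha_0,1-\lambda\alpha_1\}$ with conditional mean $T-cg$ given $\mathbf W$. The first and third equations of (7) then hold at $\lambda\boldsymbol\alpha$. So does the second, since $\mathbb E[D_\lambda]=p$ and

$$\operatorname{Var}(D_\lambda)=p(1-p)-\sigma^2(\lambda\boldsymbol\alpha)=\operatorname{Cov}(T,D_\lambda).$$

For (ii), consider the points of $(0,p)\times(0,1-p)$ at which $\sigma^2(\boldsymbol\alpha)=s_{22}(1-L)$, or equivalently $(p-\alpha_0)(1-p-\alpha_1)=\operatorname{Var}(\widehat T)$. Since $0<\operatorname{Var}(\widehat T)<p(1-p)$, they form a non-degenerate arc on the boundary of $\mathcal O$.

On this arc, (13) requires $\widehat T\in\{\alpha_0,1-\alpha_1\}$ almost surely. As $\widehat T$ is not constant, at most one point of the arc qualifies. By continuity, (13) fails on a neighborhood of any other point, and that neighborhood meets $\mathcal O$ in a set of positive area.

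For (iii), $\mathcal O$ depends only on the first two moments, so it contains the union. Conversely, fix $\boldsymbol\alpha\in\mathcal O$. Let $\boldsymbol\mu$ and $M$ be the given mean and variance of $\mathbf V_0$, and let $\mathbf k$ be its given covariance with $T$. Draw $D\in\{\alpha_0,1-\alpha_1\}$ with mean $p$, draw $T\mid D\sim\text{Bernoulli}(D)$, and set

$$\mathbf V_0=\boldsymbol\mu+\mathbf k\,(D-p)/\operatorname{Var}(D)+\mathbf G.$$

Here $\mathbf G$ is an independent centered normal vector with variance $M-\mathbf{kk}'/\operatorname{Var}(D)$. This matrix is positive definite, because $\boldsymbol\alpha\in\mathcal O$ implies $\operatorname{Var}(D)>\mathbf k'M^{-1}\mathbf k$. The first two moments match the given ones, and (7) holds since $\mathbb E[T-D\mid D,\mathbf V]=0$. ∎

**Proof of Proposition 3.** Take any binary $T^*$ with error rates $\boldsymbol\alpha\in\mathcal O$, and let $w=T-\alpha_0-(1-\alpha_0-\alpha_1)T^*$. Then $\mathbb E[Tw]=\sigma^2(\boldsymbol\alpha)$. The variable $f-T$ is orthogonal to $1$ and $T$, and $T^*-T=(1-2T)\mathbb 1\{T\ne T^*\}$. Hence

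$$\mathbb E[fw]=\sigma^2(\boldsymbol\alpha)-(1-\alpha_0-\alpha_1)\,\mathbb E[U\,\mathbb 1\{T\ne T^*\}]. \tag{A.4}$$

In an admissible model the left side is zero. Writing $p^*=\mathbb P(T^*=1)=(p-\alpha_0)/(1-\alpha_0-\alpha_1)$, we obtain

$$\mathbb P(T\ne T^*)=\alpha_0(1-p^*)+\alpha_1p^*=\frac{\sigma^2(\boldsymbol\alpha)-\alpha_0\alpha_1}{1-\alpha_0-\alpha_1}\le\mathbb E[U\,\mathbb 1\{T\ne T^*\}].$$

Since $e^x\ge1+x$,

$$\mathbb E[e^{\lambda(U-1)}]\ge\mathbb E\big[\{1+\lambda(U-1)\}\mathbb 1\{T\ne T^*\}\big]\ge\mathbb P(T\ne T^*).$$

If $U<1$ almost surely, the left side tends to zero as $\lambda\to\infty$ by dominated convergence. The point $\mathbf 0$ is always attained, by $T^*=T$. ∎

**Proof of Proposition 4.** Take $f=\boldsymbol\delta'\Gamma^{-1}(\mathbf V_0-\boldsymbol\mu_0)/\Delta^2$. Then $f-T\sim\mathcal N(0,\Delta^{-2})$ independently of $T$, so $G=\Delta U$ is standard normal and independent of $T$. The vector

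$$\mathbf V^\perp=\mathbf V_0-\boldsymbol\mu_0-\boldsymbol\delta f=(\mathbf V_0-\boldsymbol\mu_T)-\boldsymbol\delta(f-T)$$

is centered, jointly normal with $f-T$, and uncorrelated with it. Both are functions of $\mathbf V_0-\boldsymbol\mu_T$, which is independent of $T$. Hence $\mathbf V^\perp$ is independent of $(T,f)$.

A point $\boldsymbol\alpha\in\mathcal O$ fixes the joint law of $(T,T^*)$. The probabilities $q_t=\mathbb P(T\ne T^*\mid T=t)$ are $q_1=\alpha_0(1-p^*)/p$ and $q_0=\alpha_1p^*/(1-p)$. Among events $E$ of conditional probability $q_t$, the upper tail of $G$ maximizes $\mathbb E[G\mathbb 1_E\mid T=t]$, and the maximum is $I(q_t)$. This is the trimming bound of Horowitz and Manski (1995). Together with (A.4), it shows that (16) is necessary.

For sufficiency, build $T^*$ in two ways. In the first, mis-classify the upper $q_t$ tail of $G$ in group $t$. In the second, mis-classify an independently chosen fraction $q_t$. Both give the required law of $(T,T^*)$, so both satisfy $\mathbb E[w]=0$ and the last two equations of (7). Both satisfy $\mathbb E[\mathbf V^\perp w]=\mathbf 0$ by independence.

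By (A.4) and (16), $\mathbb E[fw]\le0$ in the first construction. In the second, $\mathbb E[fw]=\sigma^2(\boldsymbol\alpha)\ge0$. Some mixture therefore has $\mathbb E[fw]=0$ and satisfies all of (7).

Proposition 3 with $\lambda=\Delta^2$ gives the bound $e^{-\Delta^2/2}$. Finally, $\widehat T$ is the projection of $T$ on $(1,f)$, so

$$s_{22}(1-L)=\frac{p(1-p)}{1+p(1-p)\Delta^2}.$$

The region $\mathcal O$ contains points $(0,\alpha_1)$ with $p\alpha_1$ arbitrarily close to this value. Their error rate is $\alpha_1p^*\ge p\alpha_1$. ∎

**Proof of Theorem 3.** The first four paragraphs of the proof of Lemma 1 apply with $B$ in place of $1+\psi$. The Schur complement becomes $\mathbb E[\chi\chi']-\Sigma_w$. So a point with nonsingular $B$ and $\Sigma_w\succeq0$ is in the sharp set if and only if $\Sigma_w\prec\mathbb E[\chi\chi']$ and some $D$ with values in $A=\tau+BS$ satisfies

$$\mathbb E[D\mathbf V']=\mathbb E[T\mathbf V'],\qquad\mathbb E[DT']=\mathbb E[DD']=\mathbb E[TT']-\Sigma_w. \tag{A.5}$$

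Under (A.5), the left side of (17) equals $\mathbb E[D'QD+\ell'D]$. This proves necessity.

For sufficiency, let $\mathcal M$ be the set of pairs $(\mathbb E[D\mathbf W'],\mathbb E[DD'])$ generated by square-integrable $A$-valued $D$. It is convex by mixing. Its support function is the right side of (17). To see this, let $D$ maximize $a'Qa+\ell'a$ over the first $n$ terms of a dense sequence in $A$, and apply monotone convergence. By the separating hyperplane theorem, (17) says that the pair prescribed by (A.5) lies in the closure of $\mathcal M$.

Choose $D_n$ whose moments converge to that pair, and put $X_n=B^{-1}(D_n-\tau)\in S$. Since $\mathbf W$ contains a constant, $\mathbb E[X_n\mathbf W']$ and $\mathbb E[X_nX_n']$ converge, say to $M_1$ and $M_2$. It suffices to find an $S$-valued variable with these two moments.

Lemma A.1 yields $X\in S$ with $\mathbb E[X\mathbf W']=M_1$ and $\Xi\equiv M_2-\mathbb E[XX']\succeq0$. The coordinates in $C$ are bounded, so their second moments converge. The corresponding diagonal entries of $\Xi$ are thus zero, and so are their rows and columns. In addition, $\operatorname{Cov}(X,T)=B^{-1}(\operatorname{Var}(T)-\Sigma_w)$ is nonsingular, so no coordinate of $X$ is constant.

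A bounded $S_1$ can be absorbed into $C$. Suppose then that $S_1$ is unbounded, that it occupies coordinate $j$, and that $\Xi_{jj}>0$. Lemma A.2 gives $\nu$ with $X_j+\nu\in S_1$, $\mathbb E[\nu\mid X,\mathbf W]=0$ and $\mathbb E[\nu^2]=\Xi_{jj}$. Let $\Xi_j$ be column $j$ of $\Xi$. The matrix $\Xi-\Xi_j\Xi_j'/\Xi_{jj}$ is positive semidefinite and vanishes outside the last $r$ coordinates. Let $\mathbf G$ be an independent centered normal vector with this variance. Then

$$X+\nu\,\Xi_j/\Xi_{jj}+\mathbf G$$

lies in $S$ and has moments $M_1$ and $M_2$. If $S_1$ is absent or $\Xi_{jj}=0$, use $X+\mathbf G$ with $\operatorname{Var}(\mathbf G)=\Xi$. ∎

**Proof of Proposition 5.** Let $\mathbf x=1$. Let $y$, $z$ and $e$ be independent, with $y$ standard normal, $z\sim\text{Bernoulli}(1/2)$, and $e$ exponential with mean one. With $\iota=(1,1)'$, define

$$X=(ze,\ (1-z)e)',\qquad T=X+2(e-1)\iota.$$

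Direct calculation gives

$$\mathbb E[X\mathbf V']=\mathbb E[T\mathbf V'],\qquad\mathbb E[XT']=\mathbb E[XX']+\iota\iota',\qquad\mathbb E[TT']=\mathbb E[XX']+6\iota\iota',$$

and $\mathbb E[\chi\chi']=\tfrac12I_2+6\iota\iota'$. In particular $\Sigma$ is positive definite, and $T$ is correlated with $z$.

Consider $B=I_2$, $\tau=0$ and $\Sigma_w=5\iota\iota'\prec\mathbb E[\chi\chi']$. Condition (A.5) becomes

$$\mathbb E[D\mathbf W']=\mathbb E[X\mathbf W'],\qquad\mathbb E[DD']=\mathbb E[XX']+\iota\iota'.$$

Replacing $X$ by $n\iota$ on an independent event of probability $n^{-2}$ approaches these moments as $n\to\infty$. Hence (17) holds.

An exact solution, however, would have $\mathbb E[(1-z)D_1]=\mathbb E[zD_2]=0$. For $D\in[0,\infty)^2$ this forces $D_1D_2=0$ almost surely, whereas the second equation requires $\mathbb E[D_1D_2]=1$. ∎
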